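\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof on Connectedness of Solutions to Integer Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The solution graph of an integer linear system joins two feasible solutions when they differ in exactly one coordinate.
A coefficient matrix is universally connected if this graph is connected for every right-hand side.
Shigenobu and Kamiyama proved that a universally connected matrix with at most three rows or at most two columns has an elimination ordering, and that this fails for all other sizes.
We give a short, self-contained proof.
It associates a weighted digraph with the matrix and reads off two separated solutions from a lightest shortest directed cycle.
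As a by-product, we show that a matrix of any size is universally connected if and only if it has no forbidden pattern, which answers a question of the same authors.
\end{abstract}

\section{Introduction}
An integer linear system (ILS) asks for a vector $x \in \{0,1,\dots,d\}^n$ with $Ax \ge b$, where $A$ is a real $m \times n$ matrix and $b$ is a real vector.
Such vectors are the vertices of the solution graph, in which an edge corresponds to changing one coordinate.
The matrix $A$ is called universally connected if no choice of $b$ disconnects this graph.

Kimura and Suzuki~\cite{KS}, building on work of Kimura and Makino~\cite{KM}, showed that a matrix with an elimination ordering (EO) is universally connected.
(Section~\ref{sec:pre} gives the definitions.)
Shigenobu and Kamiyama~\cite{SK1} determined the sizes for which the converse holds.
It fails when $m \ge 4$ and $n \ge 3$ (Theorem~\ref{thm:1}), and it holds when $m \le 3$ or $n \le 2$ (Theorem~\ref{thm:2}).
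The first statement comes from a small example, and nearly all of their work goes into the second.
That proof uses an Expansion Lemma to remove and restore columns, a nested case analysis for two rows, and a separate construction for three rows.

The purpose of this paper is to replace these three parts with one short argument, the Cycle Lemma (Lemma~\ref{lem:cycle}).
We view the rows of $A$ as the vertices of a digraph, with arcs running from the negative entries of each column to its positive entries.
The lemma says that a directed cycle rules out universal connectedness.
Its proof does not distinguish between matrix sizes or cycle lengths.
Theorem~\ref{thm:2} then follows by finding a cycle of length two or three.

The closest earlier work besides~\cite{SK1} is its sequel~\cite{SK2}.
There, Shigenobu and Kamiyama introduced cyclic sign patterns called forbidden patterns, and proved that a universally connected matrix has none.
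They also showed that a matrix with $m \le 3$ or $n \le 2$ and without an EO contains one~\cite[Lemma~7]{SK2}.
This is not an independent proof of Theorem~\ref{thm:2}, because patterns of size two are treated by citing that theorem, and larger patterns by citing the Expansion Lemma.
From these papers we take the idea of using a shortest cycle, together with the pair of solutions and the right-hand side attached to a cycle of length at least three.
Our main addition is to break ties among shortest cycles by weight, which makes the same construction work for length two.
We then dispense with the Expansion Lemma by examining a single step of a hypothetical path.

It was left open in~\cite{SK2} whether every matrix without a forbidden pattern is universally connected.
This was proved there for $m \le 3$, for $n \le 2$, and for $(m,n)=(4,3)$.
The lemma that we use for Theorem~\ref{thm:1} gives it for all sizes (Theorem~\ref{thm:3}).

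Connectedness of solution graphs belongs to the study of reconfiguration problems, for which we refer to~\cite{Ito,Nishimura}.
For the corresponding questions about Boolean satisfiability, see~\cite{GKMP}.

\section{Preliminaries}\label{sec:pre}
Write $[n] := \{1,\dots,n\}$ and $D := \{0,1,\dots,d\}$, where $d$ is an arbitrary fixed positive integer.
Unless stated otherwise, $A=(a_{ij})$ denotes a matrix in $\mathbb{R}^{[m]\times[n]}$.

\begin{definition}[Solution graph]
For $b \in \mathbb{R}^{[m]}$, a vector $x \in D^{[n]}$ is feasible if $Ax \ge b$.
The solution graph $G(A,b)$ has the feasible vectors as vertices, two of them being adjacent when they differ in exactly one coordinate.
We call $A$ universally connected if $G(A,b)$ is connected for every $b$.
The empty graph counts as connected.
\end{definition}

\begin{definition}[Elimination ordering]
A column of a matrix can be eliminated if each of its positive entries is the only nonzero entry in its row, or if the same is true of each of its negative entries.
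An elimination ordering {\rm(EO)} is an ordering of all the columns in which each column can be eliminated once the earlier ones have been deleted.
\end{definition}

The following digraph is our main tool.

\begin{definition}[Sign digraph]
The digraph $H(A)$ has vertex set $[m]$.
Whenever $a_{ij} < 0 < a_{i'j}$, it has an arc from $i$ to $i'$ with label $j$ and weight $|a_{ij}|$.
It has no loops, but it may have parallel arcs.
\end{definition}

\begin{definition}[Reflection]
To reflect a column is to multiply it by $-1$.
A reflection of $A$ is a matrix obtained by reflecting a possibly empty set of columns.
\end{definition}

Suppose that $A'$ arises from $A$ by reflecting the $j$th column $A_j$.
The standard substitution $x_j \mapsto d-x_j$ is an isomorphism from $G(A,b)$ to $G(A',b-dA_j)$.
Hence \emph{reflections preserve universal connectedness}.
In the sign digraph, the arcs labeled $j$ are reversed, and all other arcs keep their directions and weights.

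The last definition, taken from~\cite{SK2}, is needed only for Theorem~\ref{thm:3}.

\begin{definition}[Forbidden pattern]
A forbidden pattern consists of distinct rows $i_1,\dots,i_k$ and distinct columns $j_1,\dots,j_k$, where $k \ge 2$ and $i_{k+1} := i_1$, such that for every $\ell \in [k]$ the column $j_\ell$ has nonzero entries of opposite signs in the rows $i_\ell, i_{\ell+1}$ and zeros in the other $k-2$ listed rows.
\end{definition}

\subsection{Our contribution}
We reprove the two theorems of~\cite{SK1}.
The simplification concerns the second, whose entire proof is Section~\ref{sec:2}.
That section uses nothing from Sections~\ref{sec:1} and~\ref{sec:3}.

\begin{theorem}[Shigenobu and Kamiyama]\label{thm:1}
For all $m \ge 4$ and $n \ge 3$, some universally connected matrix in $\mathbb{R}^{[m]\times[n]}$ has no EO.
\end{theorem}

\begin{theorem}[Shigenobu and Kamiyama]\label{thm:2}
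If $m \le 3$ or $n \le 2$, then every universally connected matrix in $\mathbb{R}^{[m]\times[n]}$ has an EO.
\end{theorem}

The same lemmas give the following characterization, whose ``only if'' part is~\cite[Theorem~1]{SK2}.

\begin{theorem}\label{thm:3}
A real matrix is universally connected if and only if it has no forbidden pattern.
\end{theorem}

\section{Proof of Theorem~\ref{thm:1}}\label{sec:1}
We use the example of~\cite[Lemma~1]{SK1}.
The next lemma generalizes the three-step path given there.

\begin{lemma}\label{lem:acyclic}
If $H(A')$ is acyclic for every reflection $A'$ of $A$, then $A$ is universally connected.
\end{lemma}
\begin{proof}
Let $s,t$ be vertices of $G(A,b)$.
After reflecting the columns $j$ with $s_j>t_j$, we may assume that $s \le t$.
Since $H(A)$ is acyclic, we can number the rows so that every arc goes from a smaller number to a larger one.
Let $r(j)$ be the largest $i$ with $a_{ij}<0$, or $0$ if there is none.
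Then $a_{ij} \ge 0$ if $r(j)<i$, and $a_{ij} \le 0$ if $r(j) \ge i$.

Starting from $x=s$, raise the coordinates $x_j$ from $s_j$ to $t_j$ one at a time, in nondecreasing order of $r(j)$.
For each row $i$, the value $(Ax)_i$ does not decrease during the steps with $r(j)<i$, and does not increase afterwards.
So it is always at least $\min\{(As)_i,(At)_i\} \ge b_i$, and we obtain a path from $s$ to $t$ in $G(A,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Let $A$ be the $m \times n$ matrix that has
\[
\begin{pmatrix}
1 & 1 & 0\\
1 & -1 & 0\\
-1 & 0 & 1\\
-1 & 0 & -1
\end{pmatrix}
\]
in its upper left corner and zeros elsewhere.
Each displayed column contains both signs, and each displayed row has two nonzero entries.
So none of the first three columns can be eliminated while all three are present, and $A$ has no EO.

In any reflection of $A$, the arcs labeled $1$ run between $\{1,2\}$ and $\{3,4\}$, all in the same direction.
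The only other arcs are one inside $\{1,2\}$ and one inside $\{3,4\}$.
Thus there is no directed cycle, and Lemma~\ref{lem:acyclic} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}\label{sec:2}
We first show that a directed cycle yields a disconnected solution graph.
We then find such a cycle, up to reflection, in every matrix of the given sizes that has no EO.

\subsection{Cycle Lemma}

\begin{lemma}[Cycle Lemma]\label{lem:cycle}
If $H(A)$ has a directed cycle, then $A$ is not universally connected.
\end{lemma}
\begin{proof}
Among the directed cycles with the fewest arcs, let $C$ be one of minimum total weight, and let $I$ be its vertex set.
For $i \in I$, let the arc of $C$ leaving $i$ have head $i^+$, label $j(i)$, and weight $w_i = -a_{i,j(i)} > 0$.
For all $i,i' \in I$ and $j \in [n]$,
\begin{equation}\label{eq:min}
a_{ij} < 0 < a_{i'j} \quad\Longrightarrow\quad i' = i^+ \ \text{ and } \ a_{ij} \le -w_i .
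\end{equation}
Otherwise, the arc from $i$ to $i'$ labeled $j$, followed by the part of $C$ from $i'$ to $i$, would be a shorter cycle or a lighter cycle of the same length.

Call a column \emph{mixed} if it has both a positive and a negative entry in the rows of $I$.
The labels of $C$ are mixed.
By reflecting columns that are not mixed, we may assume that all such columns are nonpositive in the rows of $I$.
This affects neither $C$ nor~\eqref{eq:min}.

For distinct $h,i \in I$ we have $a_{i,j(h)} \ge 0$, since otherwise~\eqref{eq:min} with $i'=h^+$ would give $h^+=i^+$.
As $a_{i,j(i)}<0$, the labels of $C$ are distinct.
Let $q \in \{0,1\}^{[n]}$ be the indicator vector of these labels, and put
\[
b_i := \min\{0,(Aq)_i\} \qquad (i \in [m]).
\]
Then $0$ and $q$ are feasible.
For $i \in I$, consider the sum $(Aq)_i=\sum_{h\in I}a_{i,j(h)}$.
The term with $h=i$ is $-w_i$, the term with $h^+=i$ is positive, and the other terms are nonnegative.
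Hence $b_i > -w_i$ for all $i \in I$.

Suppose that $G(A,b)$ has a path from $0$ to $q$.
Let $x$ be its first vertex with $x_j \ge 1$ for some mixed column $j$; it exists because $q$ is such a vertex.
Each step changes one coordinate, so $x$ vanishes on all other mixed columns.
Choose $i,i' \in I$ with $a_{ij}<0<a_{i'j}$.
The columns that are not mixed are nonpositive in row $i$, so~\eqref{eq:min} gives
\[
(Ax)_i \le a_{ij}x_j \le -w_i < b_i .
\]
This contradicts the feasibility of $x$.
\end{proof}

\subsection{Two columns or three rows}
The next lemma corresponds to~\cite[Lemma~7]{SK2}, and its two-column case to~\cite[Proposition~12]{SK1}.
Its proof is short because the Cycle Lemma does not require any entries to be zero.

\begin{lemma}\label{lem:small}
Suppose that $m \le 3$ or $n \le 2$, and that $A$ has no EO.
Then $H(A')$ has a directed cycle for some reflection $A'$ of $A$.
\end{lemma}
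\begin{proof}
It suffices to find arcs of $H(A)$ with distinct labels that form a cycle when directions are ignored, where two arcs with the same ends count as a cycle.
Indeed, reflections reverse such arcs independently of one another.

Delete columns that can be eliminated, one at a time, for as long as possible.
Since $A$ has no EO, a nonempty set $J$ of columns remains.
Let $K$ be the set of rows with at least two nonzero entries in the columns of $J$.
No remaining column can be eliminated, so each column of $J$ has both signs in the rows of $K$.
In particular, $K \neq \emptyset$ and $|J| \ge 2$.

\smallskip
\noindent\textbf{Case 1 ($|J|=2$).}
On $J$, each row of $K$ has one of the sign pairs $(+,+)$, $(-,-)$, $(+,-)$, $(-,+)$.
If at most one of the first two and at most one of the last two occurred, then some column of $J$ would have constant sign on $K$.
Hence two rows have opposite signs in both columns, so they are joined by two arcs with distinct labels.

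\smallskip
\noindent\textbf{Case 2 ($|J|\ge3$).}
Here $n \ge 3$, so $m \le 3$.
Take three columns of $J$, and one arc labeled by each.
Three edges on at most three vertices contain a cycle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Suppose that $m \le 3$ or $n \le 2$, and that $A$ has no EO.
By Lemmas~\ref{lem:small} and~\ref{lem:cycle}, some reflection of $A$ is not universally connected.
Hence neither is $A$.
\end{proof}

\section{Proof of Theorem~\ref{thm:3}}\label{sec:3}
\begin{proof}[Proof of Theorem~\ref{thm:3}]
Suppose that $A$ has a forbidden pattern.
Reflect its columns so that $a_{i_\ell j_\ell}<0$ for all $\ell \in [k]$.
Then $i_1,\dots,i_k$ form a directed cycle, and Lemma~\ref{lem:cycle} shows that $A$ is not universally connected.

Conversely, suppose that $A$ is not universally connected.
Reflections preserve forbidden patterns, so by Lemma~\ref{lem:acyclic} we may assume that $H(A)$ has a directed cycle.
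Take a shortest one, with vertices $i_1,\dots,i_k$ in this order, and let $j_\ell$ be the label of its arc from $i_\ell$ to $i_{\ell+1}$, where $i_{k+1} := i_1$.
Let $i$ be a vertex of the cycle other than $i_\ell$ and $i_{\ell+1}$.
If $a_{ij_\ell}<0$, there is an arc from $i$ to $i_{\ell+1}$, and if $a_{ij_\ell}>0$, there is an arc from $i_\ell$ to $i$.
Either arc gives a shorter cycle, so $a_{ij_\ell}=0$.
In particular, $i_\ell$ is the only row of the cycle in which the column $j_\ell$ is negative, so $j_1,\dots,j_k$ are distinct.
These rows and columns form a forbidden pattern.
\end{proof}

\end{document}
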